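# A Deflation Algorithm for Static and Reduced-Order Output Feedback, with Order Guarantees from the Kronecker Indices

Claude

*Autonomous unpublished manuscript*

**Abstract**—The cone complementarity algorithm of El Ghaoui, Oustry, and AitRami guarantees a stabilizing controller of order at most $n-\max(n_u,n_y)$ for a plant with $n$ states, $n_u$ independent inputs, and $n_y$ independent outputs. We give a stronger guarantee, based on the controllability and observability indices and valid for every minimal plant. It never exceeds the Brasch–Pearson bound or Kimura's bound, and it stays bounded on families where both grow without limit. A randomized algorithm attains it with probability one in polynomially many exact arithmetic operations. We also determine exactly the index lists for which all minimal plants are stabilizable by static output feedback. For arbitrary lists, the worst-case order lies between an explicit integer $\ell$ and $\min(n_u,n_y)\,\ell$. Some lists attain the lower value, and others attain at least half of the upper value.

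**Index Terms**—Cone complementarity, Kronecker indices, reduced-order controllers, static output feedback.

## I. INTRODUCTION

Let
$$\dot x=Ax+Bu,\qquad y=Cx \tag{1}$$
be a real plant with $x\in\mathbf R^n$, $u\in\mathbf R^{n_u}$, $y\in\mathbf R^{n_y}$, and $B,C$ of full rank. A controller of order $m$ is a law
$$\begin{bmatrix}\dot x_c\\ u\end{bmatrix}=K\begin{bmatrix}x_c\\ y\end{bmatrix},\qquad x_c\in\mathbf R^m. \tag{2}$$
Fix $\alpha\ge0$. The controller is *$\alpha$-stabilizing* if all closed-loop eigenvalues have real part less than $-\alpha$. The reduced-order output-feedback (ROF) problem asks for such a controller with small $m$. The static output-feedback (SOF) problem is the case $m=0$.

SOF stabilization is NP-hard [2], [3], so it is natural to ask what order an efficient method can guarantee. El Ghaoui, Oustry, and AitRami [1, Th. 2.2] proved that their linear matrix inequality (LMI) algorithm always achieves $m\le n-\max(n_u,n_y)$. In their random experiments it also met Kimura's bound $m\le\max(0,n-n_u-n_y+1)$ [5], [6].

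The other classical guarantee, due to Brasch and Pearson [4], is one less than the smaller of the controllability index and the observability index. Refinements of these pole-assignment methods appear in [7]–[9]. For *generic* plants, smaller orders are known [10], [11]; for instance, $n<n_un_y$ suffices for SOF. Those orders fail on exceptional plants, such as a bank of double integrators. We seek guarantees with no exceptional set.

Let $\kappa_1\ge\kappa_2\ge\cdots$ and $\nu_1\ge\nu_2\ge\cdots$ be the controllability and observability indices of a minimal plant. Theorem 2.1 gives an order guarantee in terms of both lists that improves on [1], [4], and [5]. Its static part cannot be improved in terms of these lists: all minimal plants with given indices are SOF stabilizable *if and only if*
$$\sum_{i:\ \min(\kappa_i,\nu_i)\ge2}(\kappa_i+\nu_i-2)<n. \tag{3}$$
Kimura's condition reads $\sum(\kappa_i-1)+\sum(\nu_i-1)<n$, with nothing omitted from the sums, and forces $n<n_u+n_y$. Condition (3) can hold with $n=n_un_y$.

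Several ingredients are classical.

- Assigning a pole and hiding it from the remaining inputs goes back to [5], [6]. It is combined with a dynamic last stage in [8], [9]. We claim no novelty for the one-sided count that this suggests ($n_u+o_b>n$ in the notation below).
- Fourth-order plants with two inputs and two outputs are studied in [12]. The instance $\kappa=(3,1)$, $\nu=(2,2)$ of (3) belongs to that line of work.
- Our input filter is dual to Luenberger's functional observer [13].
- The lower bounds use the familiar relative-degree obstruction and a dimension count in the spirit of [14].

To our knowledge, the general criterion (3), the two-sided guarantees for all minimal plants, and the lower bounds for prescribed index lists are new.

Section II presents the algorithm and its guarantee. Section III treats the worst-case order, and Section IV compares the bounds on examples.

*Notation:* We write $t_+=\max(t,0)$, $G(s)=C(sI-A)^{-1}B$, and $\chi(s)=\det(sI-A)$. The $e_i$ are unit vectors. The transposed plant is $(A^T,C^T,B^T)$; it admits the same controller orders as (1). A *generic* choice is one outside some proper algebraic subset. In the proofs, only design parameters are chosen generically.

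## II. A DEFLATION-BASED ALGORITHM

### A. Index-Based Formulation

Assume that (1) is minimal (see Remark 2.1 otherwise). Pad both index lists with zeros, and put
$$c_j=\operatorname{Rank}[B,\ AB,\ \dots,\ A^jB]=\sum_i\min(\kappa_i,j+1),$$
$$r_j=c_{j+1}-c_j=\#\{i:\kappa_i\ge j+2\}.$$
Let $\mathcal O_j$ be the span of the rows of $C,CA,\dots,CA^j$. Its dimension is $o_j=\sum_i\min(\nu_i,j+1)$. Define
$$\delta(a,b)=\sum_{i=1}^{r_a}(\nu_i-b-1)_+\ \le\ n-o_b. \tag{4}$$

We use the following standard facts [15]. The $c_j$ are invariant under state feedback, and the $\mathcal O_j$ under output injection. The $\kappa_i$ are the minimal indices of the graph $\{(u,Gu)\}$. Thus they sum to $n$, and they bound from below, term by term, the ordered degrees of any polynomial basis of the graph. The $\nu_i$ play the same role for $G^T$.

Call $G$ *simple* if, for all but finitely many $\lambda\in\mathbf C$, the equation $G(\mu)=G(\lambda)$ forces $\mu=\lambda$. By Lüroth's theorem, this fails only when $G(s)=H(f(s))$ for a rational matrix $H$ and a scalar rational function $f$ of degree at least two.

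**Theorem 2.1:** Let (1) be minimal, and let $a,b\ge0$ be integers. An $\alpha$-stabilizing controller of order at most $m$ exists in each of the following cases.

1. $m=b$ and $\delta(0,b)<n_u$, provided that $b=0$, or $\delta(0,b)=0$, or $G$ is simple.
2. $m=b+1$ and $\delta(0,b)\le n_u$.
3. $m=2a+b$, where $a\ge1$ and $c_a+o_b>n$.
4. $m=a\min(n_u,n_y)$ and $\delta(a,0)<c_a$.

Let $m_*$ be the least order given by these cases for the plant or its transpose. Then
$$m_*\le\min\{\kappa_1-1,\ \nu_1-1,\ (n-n_u-n_y+1)_+\}\le n-\max(n_u,n_y). \tag{5}$$

The proof occupies the rest of this subsection and the next two.

**Lemma 2.1:** $G$ is simple if the integers $\kappa_i,\nu_i$ have no common divisor greater than one. It is also simple if $\delta(0,0)<n_u$.

*Proof:* Suppose $G=H(f)$ with $\deg f=k\ge2$. In homogeneous form, a minimal basis of the graph of $H$ has full rank at every point of the projective line. Substituting the numerator and denominator of $f$ preserves this property and multiplies the degrees by $k$. Hence $k$ divides every $\kappa_i$ and, by transposition, every $\nu_i$.

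In particular, $r_0=n_u$ and $n\ge2n_u$. If $n_y\ge n_u$, then $\delta(0,0)\ge n_u$. Otherwise $\delta(0,0)=n-n_y>n_u$. ∎

### B. Deflation

We shrink the plant until the following extension of the Brasch–Pearson theorem applies. It is proved in Appendix A.

**Lemma 2.2:** A minimal plant with $r_0(\nu_1-m-1)_+<n_u$ has an $\alpha$-stabilizing controller of order $m$.

To shrink the plant, choose $\lambda<-\alpha$ and $\eta\in\mathbf R^{n_y}$, and set
$$w^T=\eta^TC(\lambda I-A)^{-1}.$$
Generically $w^TB\ne0$, so some $K_0$ satisfies $w^TBK_0=\eta^T$. Then $A_0=A+BK_0C$ satisfies $w^TA_0=\lambda w^T$.

The *deflated plant* is the restriction of $(A_0,B,C)$ to the state space $\ker w^T$ and the input space $\ker w^TB$. We mark its data with a bar. Any controller for it, combined with $K_0$, is a controller of the same order for (1). The only additional closed-loop eigenvalue is $\lambda$.

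The difficulty is that deflation might also hide a second, unstable mode. The next lemma, proved in Appendix B, excludes this.

**Lemma 2.3:** Let (1) be minimal, with $G$ simple and $n_u,n_y,\nu_1\ge2$. For generic $(\lambda,\eta)$, the deflated plant is minimal and $\bar G$ is simple. It has $n_u-1$ independent inputs, and $\bar r_0\le r_0$. The list $\bar\nu$ is obtained from $\nu$ by lowering one largest entry by one.

*Proof of Theorem 2.1, Case 1:* We use induction on $n_u$. If $r_0(\nu_1-b-1)_+<n_u$, apply Lemma 2.2. This covers $r_0\le1$, hence $n_u=1$, and it covers $\delta(0,b)=0$. By Lemma 2.1, we may therefore assume that $G$ is simple and
$$r_0(\nu_1-b-1)\ge n_u>\delta(0,b).$$
These inequalities imply $\nu_1\ge b+2$, $\nu_{r_0}<\nu_1$, and $n_u\ge r_0\ge2$.

If $n_y=1$, then $n-b-1<n_u$. Hence $\kappa_1\le n-n_u+1\le b+1$, and Lemma 2.2 applies to the transposed plant.

If $n_y\ge2$, deflate. All largest entries of $\nu$ are among its first $r_0$ entries, so Lemma 2.3 gives
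$$\bar\delta(0,b)\le\delta(0,b)-1<n_u-1.$$
The induction hypothesis now applies. ∎

### C. System Augmentation

Choose $\sigma<-\alpha$ outside the spectrum of $A$. Put
$$Z_j=(\sigma I-A)^{-j}B,\qquad B_a=[Z_0,\dots,Z_a].$$
Since $\operatorname{Im}B_a=(\sigma I-A)^{-a}\operatorname{Im}[B,\dots,A^aB]$, we have
$$\operatorname{Rank}B_a=c_a,\qquad \operatorname{Rank}[B_a,\ AB_a]=c_{a+1}. \tag{6}$$
Each direction in $\operatorname{Im}B_a$ can be turned into an input at a cost of at most $a$ controller states.

**Lemma 2.4:** Let $L$ have $k$ columns. If $(A,B_aL,C)$ has an $\alpha$-stabilizing controller of order $b$, then (1) has one of order at most $b+a\min(k,n_u)$.

*Proof:* Let $v$ be the output of the given controller, and partition $Lv=(v_0,\dots,v_a)$. With $\xi_{a+1}=0$, set
$$\dot\xi_j=\sigma\xi_j-\xi_{j+1}+v_j\quad(1\le j\le a),\qquad u=v_0-\xi_1.$$
Because $\sigma Z_j=AZ_j+Z_{j-1}$, the vector $\tilde x=x+\sum_{j\ge1}Z_j\xi_j$ satisfies $\dot{\tilde x}=A\tilde x+B_aLv$. Feed the available signal $C\tilde x=y+\sum_{j\ge1} CZ_j\xi_j$ to the given controller.

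The state matrix $F$ of the filter satisfies $(F-\sigma I)^a=0$. Its subspace reachable from $v$ therefore has dimension at most $a\min(k,n_u)$, and we restrict the filter to this subspace. In the coordinates $(\tilde x,x_c,\xi)$, the closed loop is block triangular, and the added eigenvalues equal $\sigma$. ∎

*Proof of Case 2:* Adjoin one integrator, forming $\operatorname{diag}(G,1/s)$. This appends a 1 to each index list and adds one input. It leaves $r_0$ and $\delta(0,b)$ unchanged. The new transfer matrix is simple by Lemma 2.1, so Case 1 applies. Counting the integrator as a controller state gives order $b+1$. ∎

*Proof of Case 3:* Put $d=n-o_b$, so that $d<c_a\le n$. If $d=0$, use Lemma 2.2. Assume $d\ge1$.

Let $C_1$ be the first row of $C$. After a generic static feedback, $(C_1,A)$ is observable (Appendix A, Step 1, transposed). Choose $\sigma$ for this new $A$, and define
$$g_x(s)=C_1(sI-A)^{-1}x,\qquad \mathcal P=\operatorname{span}\{\chi,\ \chi g_x: x\in\operatorname{Im}B_a\}.$$
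The polynomial space $\mathcal P$ has dimension $c_a+1$. Its members have no common zero, since $(A,B,C_1)$ is minimal. For $x=Z_1u\neq0$,
$$g_{Bu}(s)=C_1x+(\sigma-s)g_x(s).$$
Hence $s$ is a rational function of ratios of members of $\mathcal P$. So $\mathcal P$ maps the projective line birationally onto a curve of degree $n$ in $\mathbf P^{c_a}$ that lies in no hyperplane.

The general position theorem [16, Ch. III, §1] says that a generic hyperplane meets such a curve in $n$ distinct points, any $c_a$ of which are linearly independent. Thus the member $t\in\mathcal P$ vanishing at $c_a$ generic points has $n$ simple zeros, any $c_a$ of which impose independent conditions on $\mathcal P$.

Take these generic points real and less than $-\alpha$. Call the first $d$ of them $\lambda_1,\dots,\lambda_d$, and put $\theta=\prod_j(s-\lambda_j)$. The members of $\mathcal P$ divisible by $\theta$ have greatest common divisor exactly $\theta$. Indeed, a further common zero would be another zero of $t$, giving $d+1\le c_a$ dependent conditions.

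We can therefore choose real $t_1,t_2\in\mathcal P$ with $\gcd(t_1,t_2)=\theta$ and $t_1$ monic of degree $n$. After subtracting a multiple of $t_1$, we have $\deg t_2<n$. Write
$$t_1=\chi(1-g_{x_1}),\qquad t_2=\chi g_{x_2},\qquad x_1,x_2\in\operatorname{Im}B_a.$$
Put $A_1=A+x_1C_1$ and $w_j^T=C_1(\lambda_jI-A)^{-1}$. Then
$$w_j^Tx_1=1,\qquad w_j^Tx_2=0,\qquad w_j^TA_1=\lambda_jw_j^T.$$
The subspace $\mathcal V=\bigcap_j\ker w_j^T$ is $A_1$-invariant, has dimension $n-d$, and contains $x_2$. The function $C_1(sI-A_1)^{-1}x_2=t_2/t_1$ has McMillan degree $n-d$. Hence $(A_1|_{\mathcal V},x_2)$ is controllable.

The rows $C_1(\lambda I-A)^{-1}$ span the whole row space as $\lambda$ varies. So $d$ generic ones span a complement of $\mathcal O_b$. Consequently $(C|_{\mathcal V},A_1|_{\mathcal V})$ has observability index at most $b+1$.

After redundant outputs are discarded, Lemma 2.2 stabilizes this restricted plant with order $b$. The other eigenvalues are the $\lambda_j$. Thus $(A,[x_1,x_2],C)$ has an $\alpha$-stabilizing controller of order $b$. Apply Lemma 2.4 with $k=2$. ∎

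*Proof of Case 4:* Replace $B$ by a basis of $\operatorname{Im}B_a$. By (6), the resulting minimal plant has $c_a$ inputs, and its value of $r_0$ is $r_a$. Case 1 with $b=0$ gives $L$ such that $A+B_aLC$ is $\alpha$-stable. Apply Lemma 2.4 with $k=n_y$. ∎

*Proof of (5):* Since $\delta(0,\nu_1-1)=0$, Case 1 gives $m_*\le\nu_1-1$. Transposition gives $m_*\le\kappa_1-1$. By (4), $\delta(0,b)\le(n-n_y-b)_+$. If $n<n_u+n_y$, use Case 1 with $b=0$. Otherwise use Case 2 with $b=n-n_u-n_y$. The last inequality in (5) holds because $1\le n_u,n_y\le n$. ∎

### D. The Algorithm and the Cone Complementarity Problem

Let the rows of $B_\perp$ span the left null space of $B$, and let the columns of $C_\perp$ span the null space of $C$. The constraints used in [1] are
$$\begin{gathered}B_\perp(AX+XA^T+2\alpha X)B_\perp^T\le0,\qquad C_\perp^T(A^TS+SA+2\alpha S)C_\perp\le0,\\ \mathcal K(X,S)=\begin{bmatrix}X&I\\ I&S\end{bmatrix}\ge0.\end{gathered} \tag{7}$$
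The guarantee of [1] is $\operatorname{Rank}\mathcal K\le2n-\max(n_u,n_y)$ at each step.

**Algorithm 1:**

1. Select the case of Theorem 2.1 that gives $m_*$, transposing if necessary. In Cases 2–4, transform the plant as in Section II-C.
2. Deflate until Lemma 2.2 applies, with the remaining order, to the current plant or its transpose.
3. Compute the controller of Lemma 2.2 and undo the transformations.
4. Solve a Lyapunov equation for $\tilde X>0$ with $A_{\rm cl}\tilde X+\tilde XA_{\rm cl}^T+2\alpha\tilde X<0$, where $A_{\rm cl}$ is the closed-loop matrix. Let $X_0,S_0$ be the leading $n\times n$ blocks of $\tilde X,\tilde X^{-1}$. Let $V$ be a basis of $\ker\mathcal K(X_0,S_0)$.
5. Optionally, run the linearization of [1] on the corresponding face. That is, let $(X_{k+1},S_{k+1})$ minimize $\operatorname{Tr}(S_kX+X_kS)$ subject to (7) and $\mathcal K(X,S)V=0$.

**Theorem 2.2:** Let (1) be minimal, and draw each generic parameter from a density on its admissible set. With probability one, Steps 1–3 give an $\alpha$-stabilizing controller of order at most $m_*$, using a number of exact arithmetic operations polynomial in $n$. Moreover, for every $k\ge0$,
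$$\operatorname{Rank}\mathcal K(X_k,S_k)\le n+m_*.$$

*Proof:* There are fewer than $n_u$ deflations. Every construction consists of linear algebra and polynomial arithmetic in dimensions polynomial in $n$. Simplicity is tested by checking, at a random $\lambda$, that the numerators of $G(s)-G(\lambda)$ have greatest common divisor $s-\lambda$. All excluded choices have probability zero.

Projecting the Lyapunov inequalities for $\tilde X$ and $\tilde X^{-1}$ gives the first two constraints of (7) at $(X_0,S_0)$. Also, $X_0-S_0^{-1}=\tilde X_{12}\tilde X_{22}^{-1}\tilde X_{21}$ is positive semidefinite and has rank at most $m_*$. Hence $(X_0,S_0)$ is feasible and $\operatorname{Rank}V\ge n-m_*$. Each problem in Step 5 has a minimizer, since its weights are positive definite. The constraint $\mathcal KV=0$ gives the rank bound. ∎

The gain comes from Steps 1–3. Section IV-C shows that the unmodified linearization cannot have this guarantee.

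*Remark 2.1:* If (1) is not minimal but its uncontrollable and unobservable modes have real part less than $-\alpha$, run Steps 1–3 on its minimal part. Restricting to the controllable subspace preserves $\operatorname{Rank}B$ and lowers $\operatorname{Rank}C$ by at most the number of states removed. The dual statement holds for the observable quotient. So $n-n_u-n_y$ does not increase, and the order is still at most $(n-n_u-n_y+1)_+$ in the original dimensions.

## III. THE WORST-CASE ORDER

Let $\kappa$ and $\nu$ be any partitions of $n$, with $n_u$ and $n_y$ parts. Let $M(\kappa,\nu)$ be the least $m$ such that every minimal plant with these indices has a stabilizing controller of order at most $m$. Shifting $A$ by a multiple of $I$ preserves the indices, so $M$ does not depend on $\alpha$. Define
$$\Phi(a)=\sum_{i:\ \min(\kappa_i,\nu_i)\ge a+2}(\kappa_i+\nu_i-a-2),\qquad \ell=\min\{a\ge0:\Phi(a)<n\}.$$

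**Theorem 3.1:** For all $\kappa$ and $\nu$,
$$\ell\le M(\kappa,\nu)\le\min(n_u,n_y)\,\ell. \tag{8}$$
In particular, $M(\kappa,\nu)=0$ if and only if (3) holds. Furthermore:

1. If $\kappa=\nu$, then $M\le3\ell$.
2. If no entry of either list lies in $[2,\ell+1]$, then $M\le\ell+1$. If, in addition, the entries have no common divisor greater than one, then $M=\ell$.
3. If the positive entries within each list differ by at most one, then
$$M=\ell=\left\lfloor\frac{n-\min(n_u,n_y)}{\max(n_u,n_y)}\right\rfloor.$$

Algorithm 1 achieves each of these upper bounds.

*Proof:* The inequality $M\ge\ell$ is proved in Appendix C.

Transposing if necessary, assume that the sum $\Phi(\ell)$ runs over $i\le r_\ell$. Since $c_\ell=(\ell+1)r_\ell+\sum_{i>r_\ell}\kappa_i$, we have
$$\delta(\ell,0)-c_\ell=\Phi(\ell)-n<0. \tag{9}$$
Case 4 of Theorem 2.1 gives the upper bound in (8).

For part 1, we may assume $\ell\ge1$. When $\kappa=\nu$,
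$$n-o_\ell=\delta(\ell,\ell)\le\delta(\ell,0)<c_\ell.$$
Apply Case 3 with $a=b=\ell$.

For part 2, we have $r_\ell=r_0$ and $c_\ell=n_u+\ell r_0$. Also $\nu_i\ge\ell+2$ for $i\le r_0$. By (9), $\delta(0,\ell)=\delta(\ell,0)-\ell r_0<n_u$. Apply Case 2, or Case 1 together with Lemma 2.1.

For part 3, choose the orientation instead so that $n_u\le n_y$. Put $\mu=\lfloor(n-n_u)/n_y\rfloor$, and write $n=qn_y+t$ with $0\le t<n_y$. If $t=0$ or $t\ge n_u$, then $\mu=\nu_1-1$, and (5) applies. Otherwise $\mu=q-1$ and $\delta(0,\mu)\le t<n_u$. In that case $\nu$ contains both $q$ and $q+1$, so $G$ is simple and Case 1 applies. Thus $M\le\mu$.

If $a<\mu$, then $n\ge(a+1)n_y+n_u$. Since the lists are balanced, $\kappa_i,\nu_i\ge a+2$ for all $i\le n_u$. Hence $\Phi(a)\ge\sum_i\kappa_i=n$, and $\ell\ge\mu$. ∎

The number in part 3 agrees with the design count in [8]. The theorem shows that it holds for every minimal plant with these indices, and that no smaller number does.

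The factor $\min(n_u,n_y)$ in (8) cannot be replaced by a constant. The following result is proved in Appendix D.

**Theorem 3.2:** Let $N,k\ge2$, $n_u=n_y=N$, and $n=kN^2$. For
$$\kappa=(n-k(N-1),k,\dots,k),\qquad \nu=(kN,\dots,kN),$$
we have $\ell=k-1$ and $M(\kappa,\nu)\ge N\ell/2$.

## IV. EXAMPLES

### A. SOF

Let $n_u=n_y=N\ge2$ and $n=N^2$, with $\kappa=(N^2-N+1,1,\dots,1)$ and $\nu=(N,\dots,N)$. The left side of (3) is $n-1$. Every minimal plant with these indices is therefore SOF stabilizable, with any decay rate. Even the generic condition $n<n_un_y$ of [10] fails here.

### B. ROF

Let $N\ge2$, $n_u=n_y=N+1$, and $n=4N$, with $\kappa=\nu=(2N,2,\dots,2)$. Then $c_1+o_1=4N+4>n$, so order three always suffices. The one-sided count $n_u+o_b>n$ would require $b\ge N-1$. Since $\ell=1$, order zero does not always suffice.

### C. Comparison with Other Guarantees

**TABLE I.** Guaranteed controller orders.

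| Plants | Bound of [1] | Kimura | Brasch–Pearson | Theorem 2.1 |
|---|---|---|---|---|
| Section IV-A | $N^2-N$ | $(N-1)^2$ | $N-1$ | $0$ |
| Section IV-B | $3N-1$ | $2N-1$ | $2N-1$ | at most $3$ |

The bound of [1] is sharp for the algorithm of [1]. Take $\alpha>0$ and $G=\operatorname{diag}(I_N/s^2,\,1/s)$, with a block-diagonal minimal realization. Here $n=2N+1$, $n_u=n_y=N+1$, and $m_*=0$.

Start from a block-diagonal feasible point. Deleting off-diagonal blocks preserves (7) and any linear objective with block-diagonal weights. So there is a run whose iterates are all block diagonal. A double integrator has no static stabilizer, so each of the $N$ corresponding blocks of $X-S^{-1}$ is nonzero. This run has $\operatorname{Rank}\mathcal K\ge n+N=2n-\max(n_u,n_y)$ at every step.

## V. CONCLUDING REMARKS

Taken together, the two index lists give a stronger order guarantee than the dimensions or the largest indices alone. The resulting criterion is exact for static feedback. The dynamic guarantee is worst-case optimal for balanced lists, and within a factor of three when $\kappa=\nu$. An individual plant may still admit an order below $m_*$.

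We have not determined $M(\kappa,\nu)$ exactly for all lists. We do not know whether simplicity is needed in Case 1, although Case 2 shows that it affects the order by at most one. Our complexity statement concerns exact arithmetic and gives no bound on gains or conditioning.

## APPENDIX A: PROOF OF LEMMA 2.2

*Step 1: Cyclic vectors.* Let $K$ be an $n_u\times n_y$ matrix of indeterminates, and put $A_K=A+BKC$. We claim that $\chi_K=\det(sI-A_K)$ is irreducible in $\mathbf R[s,K]$.

Change the input and output bases so that no entry of $G$ is zero. Every $K_{ij}$ then occurs in $\chi_K$, because the derivative with respect to it at $K=0$ is $-\chi G_{ji}$. Moreover, $\chi_K$ has total degree one in each row of $K$ and in each column.

In any factorization, all variables of a row therefore occur in just one factor, and likewise for a column. So all the $K_{ij}$ occur in the same factor. A root of the other factor would be an eigenvalue of $A+BKC$ for every $K$. A minimal plant has no such eigenvalue [17], which proves the claim.

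By Gauss's lemma, $\chi_K$ is irreducible over the field $\mathbf R(K)$. Hence every nonzero vector of $\mathbf R(K)^n$ is cyclic for $A_K$.

*Step 2: A chain of inputs.* Put $f=(\nu_1-m-1)_+$. Over $\mathbf R(K)$, define
$$\mathcal B_j=\{x:\ x,A_Kx,\dots,A_K^jx\in\operatorname{Im}B\}.$$
The map $B_\perp A_K=B_\perp A$ has rank $r_0$ on $\operatorname{Im}B$. Hence $\dim\mathcal B_{j+1}\ge\dim\mathcal B_j-r_0$, and $\dim\mathcal B_f\ge n_u-fr_0>0$.

Specializing, we see that for generic real $K$ the space $\mathcal B_f$ contains a cyclic vector. Its generic element $x$ is then cyclic. Replace $A$ by $A_K$, and keep only the inputs $[x,Ax,\dots,A^fx]$. Let $G_f$ be the resulting transfer matrix. Put
$$g=C(sI-A)^{-1}x,\qquad \zeta=(1,s,\dots,s^f),$$
$$U=[e_0,\ se_0-e_1,\ \dots,\ se_{f-1}-e_f].$$
Then $\det U=\pm1$, and
$$\zeta U=e_0^T,\qquad G_fU=[g,\ Cx,\ \dots,\ CA^{f-1}x]. \tag{10}$$

*Step 3: A linear family of controllers.* Let $\mathcal L$ be the vector space of pairs $(\varphi,k)$ such that:

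- $\varphi$ is a polynomial of degree at most $n+m$;
- $k=\sum_i k_is^i$ is a polynomial row of degree at most $f+m$;
- $\varphi/\chi-kg$ is a polynomial.

The strictly proper part of $kg$ is $(\sum_ik_iCA^i)(sI-A)^{-1}x$. Since $f+m\ge\nu_1-1$, the row in parentheses is arbitrary. Since $x$ is cyclic, every $\varphi$ of degree at most $n+m$ occurs in $\mathcal L$.

Put $h=(\varphi/\chi)\zeta-kG_f$. By (10), $hU$ is polynomial. Hence $h$ is polynomial, and its degree is at most $f+m$. Write uniquely
$$[h,\ k]=\zeta\,[R_u,\ R_y],$$
where the first $f$ rows of $[R_u,R_y]$ are constant and the last has degree at most $m$.

With $H=R_u+R_yG_f$, we have $\zeta HU=(\varphi/\chi)e_0^T$. Replacing the first row of $HU$ by this row leaves the determinant unchanged. Therefore
$$\chi\det H=\pm\varphi\gamma, \tag{11}$$
where $\gamma$ is the trailing $f\times f$ minor of $HU$ (equal to 1 if $f=0$).

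By (10), $\gamma$ is polynomial in $s$ and in the coordinates of $(\varphi,k)$. At $(\varphi,k)=(\chi,0)$ we have $H=I$, so $\gamma=\pm1$. The pairs with $\varphi$ $\alpha$-stable of degree $n+m$ form a nonempty open subset of $\mathcal L$. A generic such pair thus has $\gamma\not\equiv0$.

Let $R_\infty$ be the limit of $\operatorname{diag}(1,\dots,1,s^{-m})R_u$ at infinity. Then $s^{-m}\det H\to\det R_\infty$. Comparison with (11) shows that $\gamma$ is a nonzero constant and that $R_\infty$ is nonsingular.

The controller $R_uu+R_yy=0$ is therefore proper, with an observer-form realization of order $m$. By (11), its closed-loop characteristic polynomial is a constant multiple of $\varphi$. ∎

## APPENDIX B: PROOF OF LEMMA 2.3

By observability, a generic $w^T$ does not annihilate any prescribed nonzero complex vector.

*Indices.* If $o_j<n$, then generically $w^T\notin\mathcal O_j$. Restriction to $\ker w^T$ gives $\bar o_j=\min(o_j,n-1)$ for all $j$. This proves observability and the claim about $\bar\nu$.

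The number $r_0$ is the rank of the map $\operatorname{Im}B\to\mathbf R^n/\operatorname{Im}B$ induced by $A_0$. The number $\bar r_0$ is the rank of its restriction to $\operatorname{Im}B\cap\ker w^T$. So $\bar r_0\le r_0$.

*A rank fact.* The matrix $\Delta(\lambda,\mu)=G(\lambda)-G(\mu)$ generically has rank at least two. Otherwise, letting $\mu\to\infty$ shows that $G=gh$ for a rational column $g$ and row $h$. No nonzero constant vector annihilates $G$ on either side. As $n_u,n_y\ge2$, neither $g$ nor $h$ has constant direction. But then $g(\lambda)h(\lambda)-g(\mu)h(\mu)$ generically has rank two, a contradiction.

*Controllability.* Suppose $\mu\in\mathbf C$ is an uncontrollable mode of the deflated plant. Then some $z\notin\mathbf Cw$ satisfies
$$z^T(A_0-\mu I)\in\mathbf Cw^T,\qquad z^TB\in\mathbf Cw^TB.$$
Subtracting a multiple of $w$, we may assume $z^TB=0$. Then $z^T(A-\mu I)=tw^T$, where $t\ne0$ by controllability of $(A,B)$. Consequently $w^T$ annihilates the nonzero subspace
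$$\{x:(\mu I-A)x\in\operatorname{Im}B\}.$$

For the finitely many eigenvalues $\mu$ of $A$, this is a nongeneric condition. For $\mu=\lambda$ it means $\eta^T\frac{dG}{ds}(\lambda)=0$, which is also nongeneric. For any other $\mu$, the resolvent identity gives $\eta^T\Delta(\lambda,\mu)=0$.

Fix a generic $\lambda$. Then $\Delta(\lambda,\mu)$ has rank at least two for all but finitely many $\mu$. By simplicity, it has rank at least one for every $\mu\ne\lambda$. The union of its left null spaces over $\mu\neq\lambda$ thus has dimension at most $n_y-1$. The bad pairs $(\lambda,\eta)$ form a constructible set of positive codimension, as required.

*Simplicity.* Let $\Gamma(s)$ be the graph of $G(s)$, and put $v(u,y)=\eta^T(G(\lambda)u-y)$. If $(sI-A)x=Bu$ and $y=Cx$, then
$$v(u,y)=w^TB(u-K_0y)=(s-\lambda)w^Tx.$$
So for all but finitely many $s$, the substitution $\bar u=u-K_0y$ identifies $\Gamma(s)\cap\ker v$ with the graph of $\bar G(s)$.

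The set $\{(s,s'):\operatorname{Rank}\Delta(s,s')\le1\}$ contains only finitely many irreducible complex curves. Discard the diagonal and the horizontal and vertical lines. On each remaining curve, the rank is exactly one outside a finite set, because $G$ is simple. On each such curve, fix a point of rank one and a nonzero vector $(u,y)\in\Gamma(s)\cap\Gamma(s')$ at that point.

These choices do not depend on $(\lambda,\eta)$. Since $G(\cdot)u$ is nonconstant, a generic $v$ vanishes on none of the chosen vectors.

Suppose $\bar G$ were not simple. As $\bar G$ is nonconstant, $\bar G(s)=\bar G(s')$ would hold along an irreducible curve that is not diagonal, horizontal, or vertical. At almost all its points,
$$\Gamma(s)\cap\ker v=\Gamma(s')\cap\ker v,$$
and this space has dimension $n_u-1$. The curve is therefore one of those above, and $\Gamma(s)\cap\Gamma(s')\subset\ker v$ at almost all its points. Null spaces vary continuously where the rank is constant, so the inclusion also holds at the chosen point. This is a contradiction. ∎

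## APPENDIX C: PROOF OF THE LOWER BOUND IN THEOREM 3.1

Assume $\ell\ge1$, and put $\rho=\ell+1$. We construct a plant with the given indices and $G=O(s^{-\rho})$ at infinity, and then shift its poles.

*Construction.* Let $r=\#\{i:\min(\kappa_i,\nu_i)\ge\rho\}$ and $z=\Phi(\ell-1)-n\ge0$. Then $r\ge1$, and
$$\sum_{i\le r}(\kappa_i-\rho)=z+\sum_{i>r}\nu_i,\qquad \sum_{i\le r}(\nu_i-\rho)=z+\sum_{i>r}\kappa_i.$$
For $i\le r$, choose integers $0\le p_i\le\kappa_i-\rho$ and $0\le q_i\le\nu_i-\rho$ with
$$\sum_{i\le r} p_i=\sum_{i>r}\nu_i,\qquad \sum_{i\le r} q_i=\sum_{i>r}\kappa_i.$$

Any two lists of nonnegative integers with equal sums are the degrees of a pair of dual minimal bases [18]. Hence there are real polynomial matrices $P,Q$, of rank $r$ at every $s\in\mathbf C$, with these properties:

- $P$ is $n_y\times r$, has column degrees $p_i$, and has left null space with minimal indices $\nu_{r+1},\dots,\nu_{n_y}$.
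- $Q$ is $r\times n_u$, has row degrees $q_i$, and has right null space with minimal indices $\kappa_{r+1},\dots,\kappa_{n_u}$.

When either matrix is square, take it to be the identity.

Choose distinct real numbers $\tau_1,\dots,\tau_z$, and label each $\tau_t$ by a pair $(i_t,j_t)\in\{1,\dots,r\}^2$. Arrange that $i$ occurs $\nu_i-\rho-q_i$ times as a first label, and that $j$ occurs $\kappa_j-\rho-p_j$ times as a second label. Define diagonal matrices by
$$\Pi_{ii}=\prod_{t:\,i_t=i}(s-\tau_t),\qquad \Lambda_{jj}=\prod_{t:\,j_t=j}(s-\tau_t).$$

By interpolation, there is an $r\times r$ polynomial matrix
$$J=\operatorname{diag}(s^{\nu_i})\,(I+O(1/s))\,\operatorname{diag}(s^{p_j})$$
with $e_{i_t}^TJ(\tau_t)=e_{j_t}^T$ for every $t$. Indeed, row $i$ is constrained at fewer than $\nu_i$ points. Set
$$G=PJ^{-1}\Pi Q.$$
Row $i$ of $\Pi Q$ has degree $\nu_i-\rho$, so $G=O(s^{-\rho})$.

The matrix $[J,\ \Pi Q]$ has full row rank everywhere. Only the points $\tau_t$ need checking. There the left null space of $\Pi Q$ is spanned by $e_{i_t}^T$, which does not annihilate $J$. Since $P$ has full column rank everywhere, this description of $G$ is irreducible. Its McMillan degree is therefore $\deg\det J=n$ [15].

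*Indices.* Let $k\ge\nu_{r+1}$. The map $\eta\mapsto\eta P$ sends rows of degree at most $k$ *onto* the rows whose $j$th entry has degree at most $k+p_j$. This follows by counting dimensions, since its rank is
$$n_y(k+1)-\sum_{i=r+1}^{n_y}(k+1-\nu_i)=r(k+1)+\sum_jp_j.$$

For $i\le r$, we can thus solve $\eta_iP=e_i^TJ$ with $\deg\eta_i\le\nu_i$. Then $\eta_iG=e_i^T\Pi Q$ is polynomial, of smaller degree. Together with a minimal basis of the left null space of $P$, these rows give a polynomial basis of the graph of $G^T$ with degrees at most $\nu_i$. Since $\sum\nu_i=n$, the observability indices are exactly $\nu$.

The interpolation conditions make $\tilde J=\Pi^{-1}J\Lambda$ polynomial, with $\deg\tilde J_{ij}\le q_i+\kappa_j$. The transposed dimension count gives $u_j$ with $Qu_j=\tilde Je_j$ and $\deg u_j\le\kappa_j$. Then $Gu_j=P\Lambda e_j$ is polynomial. Adjoining a minimal basis of the right null space of $Q$ shows that the controllability indices are exactly $\kappa$.

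*Obstruction.* Take a minimal realization of $G$ and replace $A$ by $A+\sigma I$. Expand
$$1/\chi=\sum_{j\ge0}h_js^{-n-j}.$$
As $\sigma\to+\infty$, we have $h_j\sim\binom{n+j-1}{j}\sigma^j$. Fix $\sigma$ so that $h_0,\dots,h_\ell>0$.

Consider a controller of order $m\le\ell-1$, with characteristic polynomial $d$ and transfer matrix $K(s)$. The closed-loop polynomial $\varphi=\sum\varphi_is^i$ satisfies
$$\varphi/\chi=d\det(I-KG)=d+O(s^{-2}).$$
The coefficient of $s^{-1}$ gives
$$\sum_{j=0}^{m+1}\varphi_{n-1+j}h_j=0.$$
A monic Hurwitz polynomial has positive coefficients, so $\varphi$ is not Hurwitz. Hence $M\ge\ell$. ∎

## APPENDIX D: PROOF OF THEOREM 3.2

We have $\Phi(a)=2n-N(a+2)\ge n$ for $a\le k-2$, and $\Phi(k-1)=n-1$. So $\ell=k-1$.

Let $\chi$ be any real monic polynomial of degree $n$ with $\chi(0)\ne0$. Put
$$g=(1,s^{kN},\dots,s^{kN(N-1)})^T,\qquad h=(s^k,s^{2k},\dots,s^{kN}),$$
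$$D=e_Ne_N^T,\qquad G=gh/\chi-D.$$
Then $G$ is strictly proper and has McMillan degree $n$. Its indices are those of $gh/\chi$.

The graph of $gh/\chi$ contains $N-1$ independent vectors $(u,0)$ of degree $k$. It also contains a vector $(u,s^kg)$, with $hu=s^k\chi$, of degree $n-k(N-1)$. On the left, there are $N-1$ independent rows of degree $kN$ annihilating $g$, and a row $\eta$ of degree $kN$ with $\eta g=\chi$. Both lists of degrees sum to $n$, so the indices are $\kappa$ and $\nu$.

Let $K(s)$ be a controller of McMillan degree at most $M$, realized minimally with characteristic polynomial $d$. The rank-one determinant formula gives the closed-loop polynomial as $\varphi=\chi p-\psi$, where
$$p=d\det(I+KD),\qquad \psi=d\,h\operatorname{adj}(I+KD)Kg.$$
Both $\det(I+KD)$ and the entries of $\operatorname{adj}(I+KD)K$ are linear combinations of 1 and the minors of $K$. Multiplication by $d$ makes them polynomials of degree at most $M$. So $p$ and $\psi$ are polynomials of bounded degree that do not depend on $\chi$, and $\psi(0)=0$.

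Normalize each pair $(p,\psi)$ to unit coefficient norm, and let $\mathcal S$ be the closure of the resulting set. Proper $N\times N$ transfer matrices of McMillan degree at most $M$ form a semialgebraic family of dimension $2NM+N^2$. Hence $\mathcal S$ is compact and semialgebraic, of at most that dimension.

By the definition of $M$, every shift of $G$ is stabilizable with order at most $M$. So for each $\chi$ there is a sequence of such controllers along which the real parts of all closed-loop roots tend to $-\infty$. Along this sequence, $\varphi/\varphi(0)\to1$ coefficientwise. Passing to a convergent subsequence in $\mathcal S$ gives
$$\chi p-\psi=c\qquad\text{for some }(p,\psi)\in\mathcal S,\ c\in\mathbf R.$$
Here $p\ne0$. Otherwise $\psi$ would be constant, hence zero, contradicting the normalization.

Thus every admissible $\chi$ equals $(\psi+c)/p$ for some point of $\mathcal S\times\mathbf R$. Comparing dimensions gives
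$$kN^2\le2NM+N^2+1.$$
Hence $2M\ge(k-1)N-1/N$. Since $2M$ is an integer and $N\ge2$, we conclude that $2M\ge N\ell$. ∎

## REFERENCES

[1] L. El Ghaoui, F. Oustry, and M. AitRami, "A cone complementarity linearization algorithm for static output-feedback and related problems," *IEEE Trans. Automat. Contr.*, vol. 42, no. 8, 1997.

[2] J. Löfberg, "Static output-feedback stabilization is NP-hard," arXiv:2609.16886, 2026.

[3] A. A. Ahmadi, A. Chaudhry, I. Narang, and Y. Tang, "Complexity of output feedback stabilization," arXiv:2609.20636, 2026.

[4] F. M. Brasch and J. B. Pearson, "Pole placement using dynamic compensators," *IEEE Trans. Automat. Contr.*, vol. 15, 1970.

[5] H. Kimura, "Pole assignment by gain output feedback," *IEEE Trans. Automat. Contr.*, vol. 20, 1975.

[6] E. J. Davison and S. H. Wang, "On pole assignment in linear multivariable systems using output feedback," *IEEE Trans. Automat. Contr.*, vol. 20, 1975.

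[7] H. Kimura, "On pole assignment by output feedback," *Int. J. Contr.*, vol. 28, 1978.

[8] N. Munro and S. Novin-Hirbod, "Pole assignment using full-rank output-feedback compensators," *Int. J. Syst. Sci.*, vol. 10, 1979.

[9] M. T. Söylemez and N. Munro, "A parametric solution to the pole assignment problem using dynamic output-feedback," *IEEE Trans. Automat. Contr.*, vol. 46, 2001.

[10] X. Wang, "Pole placement by static output feedback," *J. Math. Syst. Estim. Contr.*, vol. 2, 1992.

[11] J. Rosenthal and X. A. Wang, "Output feedback pole placement with dynamic compensators," *IEEE Trans. Automat. Contr.*, vol. 41, pp. 830–843, 1996.

[12] N. E. Zubov, A. V. Lapin, E. A. Mikrin, and V. N. Ryabchenko, "Output control of the spectrum of a linear dynamic system in terms of the Van der Woude method," *Doklady Math.*, vol. 96, 2017.

[13] D. G. Luenberger, "Observers for multivariable systems," *IEEE Trans. Automat. Contr.*, vol. 11, 1966.

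[14] C. I. Byrnes and B. D. O. Anderson, "Output feedback and generic stabilizability," *SIAM J. Contr. Optim.*, vol. 22, 1984.

[15] T. Kailath, *Linear Systems*. Prentice-Hall, 1980.

[16] E. Arbarello, M. Cornalba, P. A. Griffiths, and J. Harris, *Geometry of Algebraic Curves*, vol. I. Springer, 1985.

[17] E. J. Davison and S. H. Wang, "Properties of linear time-invariant multivariable systems subject to arbitrary output and state feedback," *IEEE Trans. Automat. Contr.*, vol. 18, 1973.

[18] F. De Terán, F. M. Dopico, D. S. Mackey, and P. Van Dooren, "Polynomial zigzag matrices, dual minimal bases, and the realization of completely singular polynomials," *Linear Algebra Appl.*, vol. 488, 2016.
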